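# The Exact Reliability Region of Scheduled Communication over Gaussian Broadcast Channels with K Messages per Channel Use

Claude

*Autonomous unpublished manuscript*

*Abstract*—Messages from fixed alphabets arrive at random for the $J$ receivers of a scalar Gaussian broadcast channel with distinct noise levels, an average power constraint and no feedback. Each channel input may depend on at most $\mathsf K$ messages. The schedule, which also fixes the decoding times, is known to the receivers and does not depend on message contents. For every arrival rate vector in the interior of the capacity region, we determine exactly the exponent vectors $(E_1,\dots,E_J)$ for which a stable system can have message error probabilities $\exp(-\mathsf KE_j+o(\mathsf K))$. Specifically, (i) we derive a single-letter outer bound valid for all such encoders, linear or not, (ii) we attain it with a state-independent policy, and (iii) we show that, as the rates approach a boundary point with positive entries, the exponent region converges to an explicit simplex with nonempty interior.

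## I. INTRODUCTION

Telatar and Gallager [2] proposed treating random message arrivals and channel noise in one model. Sayee and Mukherji [1] did this for degraded broadcast channels. Their transmitter encodes at most $\mathsf K$ messages at a time, and receiver $j$ tolerates an error probability $p_{ej}$. They found the stability region of block superposition coding, with lengths set by a random coding bound, and related its limit to the capacity region. The best possible tradeoff among the arrival rates, the $p_{ej}$ and $\mathsf K$ was left open.

If the $\mathsf K$ messages must form a block codeword, this tradeoff is the reliability function problem. That problem is unsolved at low rates even for one receiver. For the Gaussian broadcast channel, inner and outer bounds are given in [4], and second-order asymptotics for two receivers in [5]. For one receiver at distance $\delta$ from capacity, the error exponent per encoded message is of order $\delta^2$ for block codes [3], [18] and of order $\delta$ for convolutional codes [6].

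We keep the limit of $\mathsf K$ messages in every slot, but allow the message sets of different slots to overlap arbitrarily. This class contains the policies of [1], convolutional codes, and sparse generator codes [7], [8]. For one receiver and binary linear codes, the error floor is well known to be governed by the symbols that one message bit affects [8], [9]. Related bounds for update-efficient codes on binary channels appear in [10]. We know of no earlier exact result for a broadcast channel.

Our main result, Theorem 3.1, gives the exact region of error exponents in $\mathsf K$ for this class. It holds on the Gaussian channel, for any number of receivers and all interior rate vectors. Near a boundary point with positive layer powers $P_1,\dots,P_J$, where receiver 1 is the strongest, it reduces to

$$\mathsf K\;\approx\;\sum_{j=1}^J 4\Big(1-\frac1{M_j}\Big)\frac{\lambda_jN_j}{P_j+\dots+P_J}\,\ln\frac1{p_{ej}}.$$

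Here $\lambda_j$, $M_j$ and $N_j$ are the arrival rate, alphabet size and noise variance of receiver $j$. The error probabilities tend to zero first, and the rates tend to the boundary afterwards. The coefficients stay finite at full load. Receiver $j$ benefits from the power of every layer it decodes, including layers that carry other receivers' messages. The layers it cannot decode do not add to its noise.

The converse must show that the undecoded layers cannot help either. Revealing all other messages to a weak receiver is too generous for this purpose. We instead prove a lower bound on the error of testing between Gaussian mixtures (Theorem 2.2), in which the part of the signal that looks like noise contributes nothing. Its proof uses Föllmer's drift [15], [16] and the Plotkin averaging argument [3]. We combine it with the estimation-theoretic approach to broadcast converses of [13], [14]. For achievability, short superposition codewords are rotated by sparse checks. Using sparse checks to reduce a small fraction of errors is an idea familiar from [17].

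Section II describes the channel and proves the testing bound. Section III defines the queueing model and states the main theorem. Section IV derives the outer bound, and Section V attains it. Section VI examines the result near the boundary of the capacity region.

## II. THE INFORMATION THEORETIC MODEL

In slot $t$, receiver $j$ observes $Y_{j,t}=X_t+Z_{j,t}$. Its noise is real, white and Gaussian with variance $N_j$, where $0<N_1<\dots<N_J$. The average input power is at most $P$. For layer powers $P_1,\dots,P_J\ge0$, define

$$S_j=\sum_{k<j}P_k,\qquad Q_j=\sum_{k\ge j}P_k,\qquad r_j=\frac12\ln\Big(1+\frac{P_j}{N_j+S_j}\Big).\tag{1}$$

*Theorem 2.1 (Bergmans [11]):* The capacity region $\mathcal C$ consists of the vectors $R\ge0$ with $R_j\le r_j$ for all $j$, for some layer powers with $Q_1\le P$. ∎

Fix alphabet sizes $M_j\ge2$ and arrival rates $\lambda_j>0$, in messages per slot. Put

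$$R_j=\lambda_j\ln M_j,\qquad \beta_j=\frac{M_j}{4(M_j-1)}.$$

We call $\lambda$ *interior* if $R$ lies in the interior of $\mathcal C$.

A *design* is a random vector $(P_1,\dots,P_J,\iota)$ of integrable layer powers and an index $\iota\in\{1,\dots,J\}$. It describes a typical slot, and $\iota$ is the receiver on which that slot spends its allowance of $\mathsf K$ messages. Write $q_j=\mathbb E[Q_j\mathbf 1\{\iota=j\}]$. A design is *feasible* if

$$\mathbb EQ_1\le P,\qquad \sum_{k\ge j}R_k\le\sum_{k\ge j}\mathbb Er_k\quad(1\le j\le J).\tag{2}$$

Define

$$\mathcal E(\lambda)=\text{closure of }\bigcup_{\text{feasible designs}}\Big\{E\in\mathbb R_+^J:\ E_j\le\frac{\beta_jq_j}{\lambda_jN_j}\ \text{ for all }j\Big\}.\tag{3}$$

*Lemma 2.1:* Let $\lambda$ be interior.

(a) Suppose a sequence of designs violates (2) by amounts tending to zero, and $\liminf\beta_jq_j/(\lambda_jN_j)\ge E_j\ge0$ for all $j$. Then $E\in\mathcal E(\lambda)$.

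(b) In (3) it suffices to use designs that take finitely many values, satisfy (2) strictly, and have all $P_k>0$ and all $q_j>0$.

*Proof:* Some deterministic power vector with positive entries satisfies (2) strictly. Give it a uniform index $\iota$. Mixing this design into the given sequence, with a weight tending to zero slowly enough, proves (a).

The same mixing makes any feasible design strictly feasible with all $q_j>0$, at an arbitrarily small loss in the $q_j$. Adding a small constant to every $P_k$ preserves strictness. Finally, the mean of an integrable random vector is a convex combination of finitely many of its values. This proves (b). ∎

Next let $X$ be a random vector with finitely many values, and let $U$ be discrete. Let $Y(\gamma)=\sqrt\gamma X+G$, with $G$ independent and standard Gaussian. Let $m_t(\gamma)$ be the minimum mean square error in estimating the coordinate $X_t$ from $(Y(\gamma),U)$. Put $\phi(s,\gamma)=s/(1+\gamma s)$.

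*Lemma 2.2 ([12]–[14]):*

(a) $I(X;Y(\gamma)\mid U)=\frac12\int_0^\gamma\sum_tm_t(g)\,dg$.

(b) $m_t(\gamma)\le\phi(\mathbb EX_t^2,\gamma)$. If $m_t(\gamma_0)=\phi(s,\gamma_0)$, then $m_t(\gamma)\le\phi(s,\gamma)$ for $\gamma\ge\gamma_0$, and $m_t(\gamma)\ge\phi(s,\gamma)$ for $\gamma\le\gamma_0$.

*Proof:* Part (a) is the identity of [12]. For $\gamma'>\gamma$, observing $Y(\gamma')$ is equivalent to observing $Y(\gamma)$ and a second output, with independent noise, at signal-to-noise ratio $\gamma'-\gamma$. A linear correction using coordinate $t$ of the second output gives
$$m_t(\gamma')\le\phi(m_t(\gamma),\gamma'-\gamma).$$
Part (b) follows, because $\phi$ is strictly increasing in $s$ and $\phi(\phi(s,\gamma),\gamma'-\gamma)=\phi(s,\gamma')$. ∎

The following theorem is the main tool of the converse.

*Theorem 2.2:* Let $p_1,\dots,p_M$ be densities on $\mathbb R^d$, each a finite mixture of Gaussians with covariance $NI$. For any numbers $\sigma_t^2\ge N$, put

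$$\Xi=\frac1M\sum_{a=1}^M\int\sum_{t=1}^d\big(y_t+\sigma_t^2\,\partial_t\ln p_a(y)\big)^2p_a(y)\,dy.$$

Let $\epsilon$ be the error probability of any test between these $M$ equiprobable hypotheses. Then, for every integer $\nu\ge1$,

$$\ln\frac1\epsilon\le\Big(1+\frac1\nu\Big)^2\frac{M}{4(M-1)}\,\frac{\Xi}{N}+\ln M+4\ln(2\nu+5).\tag{4}$$

*Proof:* We may assume that the test is deterministic and that $\ell=\ln(1/(M\epsilon))$ is positive. Divide coordinate $t$ by $\sigma_t$. Let $\mu_a$ be the resulting law under hypothesis $a$, and $f_a$ its density relative to the standard Gaussian law. Put $\Lambda=\operatorname{diag}(\sigma_t^2/N-1)\succeq0$. Then $f_a(y)$ is $\exp(-y^{\mathsf T}\Lambda y/2)$ times a finite positive combination of exponentials of linear functions. Hence

$$\nabla^2\ln f_a\succeq-\Lambda.\tag{5}$$

*Step 1: a coupling.* Let $F_a(r,y)=\mathbb Ef_a(y+\sqrt{1-r}\,G)$. Using one Brownian motion $B$ for all $a$, solve

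$$dY^a_r=dB_r+u^a_r\,dr,\qquad u^a_r=\nabla\ln F_a(r,Y^a_r),\qquad Y_0^a=0,\quad 0\le r\le1.$$

Each $F_a(r,\cdot)$ has the same form as $f_a$, so the drift is uniformly Lipschitz. There is therefore a unique strong solution, and it is square integrable. This is Föllmer's process [15], [16]. Its law is Wiener measure weighted by $f_a$ of the endpoint. Consequently $Y_1^a\sim\mu_a$, and $u^a$ is a martingale with $u^a_1=\nabla\ln f_a(Y^a_1)$. Itô's formula gives

$$\ln f_a(Y_1^a)=\int_0^1u^a\cdot dB+\frac12\int_0^1|u^a|^2dr.\tag{6}$$

Define the Hilbert norm $\|u\|^2=\mathbb E\int_0^1u^{\mathsf T}(I+\Lambda)u\,dr$. By the martingale property,

$$\frac1M\sum_a\|u^a\|^2\le\frac1M\sum_a\mathbb E\big[(u_1^a)^{\mathsf T}(I+\Lambda)u_1^a\big]=\frac\Xi N.$$

Also $\sum_{a\ne b}\|u^a-u^b\|^2\le2M\sum_a\|u^a\|^2$. Choose the closest pair $a\neq b$, and put $\delta=u^b-u^a$ and $\Gamma=\frac12\int_0^1\delta^{\mathsf T}(I+\Lambda)\delta\,dr$. Then

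$$\mathbb E\Gamma\le\frac{M}{M-1}\,\frac\Xi N.\tag{7}$$

*Step 2: change of measure along a segment.* Let $\Delta=\int_0^1\delta\,dr=Y_1^b-Y_1^a$, and let $Y^{(s)}=Y^a_1+s\Delta$ for $0\le s\le1$. For square integrable adapted $v$ and Borel $g\ge0$, Girsanov's theorem, localization and Fatou's lemma give

$$\mathbb E\Big[g\Big(B_1+\int_0^1v\,dr\Big)\exp\Big(-\int_0^1v\cdot dB-\frac12\int_0^1|v|^2dr\Big)\Big]\le\mathbb Eg(G).$$

Take $v=u^a+s\delta$ and $g=\mathbf 1_{\mathcal A}f_a$, for a Borel set $\mathcal A$. By (5),

$$\ln f_a(Y^{(s)})\ge\ln f_a(Y_1^a)+s\,u_1^a\cdot\Delta-\frac{s^2}2\Delta^{\mathsf T}\Lambda\Delta.$$

Substitute (6), and use $\Delta^{\mathsf T}\Lambda\Delta\le\int_0^1\delta^{\mathsf T}\Lambda\delta\,dr$. We obtain

$$\mathbb E\big[\mathbf 1_{\mathcal A}(Y^{(s)})e^{-c_a(s)}\big]\le\mu_a(\mathcal A),\qquad c_a(s)=sV_a+s^2\Gamma,\tag{8}$$

where

$$V_a=\int_0^1\delta\cdot dB-\int_0^1(u^a_1-u^a_r)\cdot\delta_r\,dr.$$

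Since $u^a$ is a martingale and $\delta$ is adapted, $\mathbb EV_a=0$. By symmetry, (8) also holds for $\mu_b$, with $c_b(s)=(1-s)V_b+(1-s)^2\Gamma$ and $\mathbb EV_b=0$.

*Step 3: crossing the decision boundary.* Let $\mathcal D$ be the decision region of $b$. Both $\mu_a(\mathcal D)$ and $\mu_b(\mathcal D^c)$ are at most $e^{-\ell}$. Define a random variable $x\ge0$ by

$$e^x=1+e^{-c_a(1/2)}+e^{-c_b(1/2)}+e^\ell\sum_{s\in\{0,1/\nu,\dots,1\}}\Big[\mathbf 1_{\mathcal D}(Y^{(s)})e^{-c_a(s)}+\mathbf 1_{\mathcal D^c}(Y^{(s)})e^{-c_b(s)}\Big].$$

By (8) and Jensen's inequality, $\mathbb Ex\le\ln(2\nu+5)$. With $\theta=1+1/\nu$, we claim that

$$V_a+V_b+\theta\Gamma\ge4\ell/\theta-8x.\tag{9}$$

If $x\ge\ell$, the left side is at least $2c_a(1/2)+2c_b(1/2)\ge-4x\ge4\ell-8x$, so (9) holds.

Suppose $x<\ell$. Since $c_a(0)=c_b(1)=0$, we must have $Y^{(0)}\notin\mathcal D$ and $Y^{(1)}\in\mathcal D$. So there are grid points $s$ and $s'=s+1/\nu$ with $Y^{(s)}\notin\mathcal D$ and $Y^{(s')}\in\mathcal D$. Both $c_a(s')$ and $c_b(s)$ are then at least $\ell-x$. As $s'+(1-s)=\theta$,

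$$V_a+V_b+\theta\Gamma=\frac{c_a(s')}{s'}+\frac{c_b(s)}{1-s}\ge\frac{4(\ell-x)}\theta.$$

This proves (9). Taking expectations gives $\ell\le\theta^2\,\mathbb E\Gamma/4+4\ln(2\nu+5)$. Now (7) yields (4). ∎

## III. QUEUEING-THEORETIC MODEL

The system starts empty. Messages for receiver $j$ arrive in i.i.d. batches, one batch per slot, with mean $\lambda_j$ and finite second moment. Their contents are independent and uniform on an alphabet of size $M_j$. Let $\Omega$ consist of all arrival times together with any randomization used by the system. It is independent of the contents and the noise.

A *$\mathsf K$-limited policy* operates as follows.

1. In each slot it selects at most $\mathsf K$ of the messages that have arrived. A message may be selected any number of times, together with any others.
2. It transmits an arbitrary real function of the contents of the selected messages, subject to $\limsup_TT^{-1}\sum_{t\le T}\mathbb EX_t^2\le P$.
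3. It assigns each message a decoding slot. The receiver then decides on the message using all its outputs so far, and the message departs.

The selections, functions and decoding slots are determined causally by $\Omega$. As is implicit in [1], the receivers know the schedule. In the converse we allow them to know all of $\Omega$.

The policy is *stable* if the mean number of messages in the system is bounded over time. Its error probability at receiver $j$ is

$$p_{ej}=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of wrong decisions by receiver }j\text{ up to slot }T]}{\lambda_jT}.$$

A vector $E\in\mathbb R_+^J$ is *attainable* if there are stable $\mathsf K$-limited policies, one for each large $\mathsf K$, such that for every $j$

$$p_{ej}\to0\qquad\text{and}\qquad\liminf_{\mathsf K\to\infty}\frac1{\mathsf K}\ln\frac1{p_{ej}}\ge E_j.$$

*Theorem 3.1:* For every interior $\lambda$, the set of attainable vectors is $\mathcal E(\lambda)$. ∎

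The two inclusions are proved in Sections IV and V.

## IV. AN OUTER BOUND FOR ALL POLICIES

The bound of this section holds for every finite $\mathsf K$. Let $h$ denote binary entropy in nats.

*Theorem 4.1:* Suppose a stable $\mathsf K$-limited policy has $p_{ej}\le p_j$, where $0<p_j<1/2$. For every $\eta>0$ there is a design with $\mathbb EQ_1\le P+\eta$ such that, for all $j$,

$$\sum_{k\ge j}\big[(1-p_k)R_k-\lambda_kh(p_k)\big]\le\sum_{k\ge j}\mathbb Er_k+\eta,\tag{10}$$

$$\ln\frac1{p_j}\le(1+\eta)\,\mathsf K\,\frac{\beta_jq_j}{\lambda_jN_j}+c(\eta,M_j).\tag{11}$$

The constant $c(\eta,M_j)$ depends only on its arguments.

*Proof:* Fix a horizon $T$ and condition on $\Omega$. Then $X=(X_1,\dots,X_T)$ takes finitely many values. Let $Y_j$ be the output vector of receiver $j$. Let $W_j$ be the list of its $n_j$ messages decoded by slot $T$, and put $U_j=(W_j,\dots,W_J)$, with $U_{J+1}$ empty.

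Let $\bar p_j$ be the unconditional mean number of errors in $W_j$, divided by $\mathbb En_j$. Stability gives $\mathbb En_j/T\to\lambda_j$, and so $\limsup_T\bar p_j\le p_j$.

*The design.* Put $\gamma_j=1/N_j$ and $\gamma_{J+1}=0$. Let $m_{j,t}(\gamma)$ and $I_j(\gamma)$ be the mean square error and mutual information of Lemma 2.2 with $U=U_j$. Set $s_{J+1,t}=\mathbb E[X_t^2\mid\Omega]$. For $j=J,\dots,1$, define $s_{j,t}$ by

$$m_{j,t}(\gamma_j)=\phi(s_{j,t},\gamma_j).$$

By Lemma 2.2(b), $m_{j,t}(\gamma_j)\le m_{j+1,t}(\gamma_j)\le\phi(s_{j+1,t},\gamma_j)$. So $s_{j,t}$ exists, and $0\le s_{j,t}\le s_{j+1,t}$.

Draw $\Omega$ and a uniform slot $t\le T$. Set $P_1=s_{2,t}$, and $P_j=s_{j+1,t}-s_{j,t}$ for $j\ge2$. If $k_{j,t}$ messages of receiver $j$ are selected in slot $t$, let $\iota=j$ with probability at least $k_{j,t}/\mathsf K$. This is possible because $\sum_jk_{j,t}\le\mathsf K$. In this design $\mathbb EQ_1$ is the average power, and $Q_j\ge s_{J+1,t}-s_{j,t}$.

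*Rates.* We have $I(W_k;Y_k\mid U_{k+1})=I_{k+1}(\gamma_k)-I_k(\gamma_k)$. Regroup the sum of these terms and use both directions of Lemma 2.2(b):

$$\begin{aligned}
\sum_{k\ge j}I(W_k;Y_k\mid U_{k+1})&=\sum_{k\ge j}\big[I_{k+1}(\gamma_k)-I_{k+1}(\gamma_{k+1})\big]-I_j(\gamma_j)\\
&\le\frac12\sum_t\Big[\sum_{k\ge j}\ln\frac{1+\gamma_ks_{k+1,t}}{1+\gamma_{k+1}s_{k+1,t}}-\ln(1+\gamma_js_{j,t})\Big]\\
&=\frac12\sum_t\sum_{k\ge j}\ln\frac{N_k+s_{k+1,t}}{N_k+s_{k,t}}.
\end{aligned}$$

The mean of the last expression over $\Omega$ is at most $T\sum_{k\ge j}\mathbb Er_k$. Apply Fano's inequality to each message and use the concavity of $h$. The mean of the left side is then at least

$$\sum_{k\ge j}\mathbb En_k\big[(1-\bar p_k)\ln M_k-h(\bar p_k)\big].$$

This gives (10) for large $T$.

*Error probabilities.* Fix a message $i$ in $W_j$. Let $\mathcal T_i$ be the set of slots up to $T$ in which it is selected. Condition further on the other messages in $U_j$ and on the outputs $Y_{j,t}$, $t\notin\mathcal T_i$. Message $i$ remains uniform, because the inputs outside $\mathcal T_i$ do not depend on it. Given its value, the outputs in $\mathcal T_i$ form a finite Gaussian mixture with covariance $N_jI$.

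Let $\epsilon_i$ be the conditional error probability. Apply Theorem 2.2 with $\sigma_t^2=N_j+s_{j,t}$, and call the resulting quantity $\Xi_i$. If $\mathcal T_i$ is empty, (4) holds trivially with $\Xi_i=0$.

The derivative in coordinate $t$ of the conditional log-density equals that of the log-density of the whole vector $Y_j$ given $U_j$. It is therefore

$$\psi_t=-\mathbb E[Z_{j,t}\mid Y_j,U_j]/N_j.$$

Averaging over everything except $\Omega$ gives

$$\mathbb E[Y_{j,t}\psi_t]=-1,\qquad \mathbb E\psi_t^2=\frac{N_j-m_{j,t}(\gamma_j)}{N_j^2}=\frac1{\sigma_t^2}.$$

Hence

$$\mathbb E\big[(Y_{j,t}+\sigma_t^2\psi_t)^2\mid\Omega\big]=s_{J+1,t}+N_j-\sigma_t^2=s_{J+1,t}-s_{j,t}.$$

Slot $t$ belongs to at most $k_{j,t}$ of the sets $\mathcal T_i$. So $\mathbb E\sum_i\Xi_i\le\mathsf KTq_j$. Jensen's inequality and (4) now give

$$\ln\frac1{\bar p_j}\le\frac{\mathbb E\sum_i\ln(1/\epsilon_i)}{\mathbb En_j}\le\Big(1+\frac1\nu\Big)^2\frac{\beta_j\mathsf KTq_j}{N_j\,\mathbb En_j}+\ln M_j+4\ln(2\nu+5).$$

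Choose $\nu$ with $(1+1/\nu)^2<1+\eta$, and then take $T$ large. This proves (11). ∎

*Corollary 4.1:* For interior $\lambda$, every attainable vector lies in $\mathcal E(\lambda)$. This remains true if the policies are given only along a subsequence of values of $\mathsf K$.

*Proof:* Apply Theorem 4.1 with $p_j=\max(p_{ej},e^{-\mathsf K^2})$. Let $\eta\to0$ so slowly that $c(\eta,M_j)/\mathsf K\to0$, and use Lemma 2.1(a). ∎

## V. ACHIEVABILITY BY STATE-INDEPENDENT POLICIES

Let $\lambda$ be interior, and fix a design as in Lemma 2.1(b). Take $0<\varepsilon<1/4$ so small that (2) stays strict when $R$ is replaced by $(1+\varepsilon)R$. Put $F_j=(1-\varepsilon)\beta_jq_j/N_j$.

A *cell* consists of $n$ slots, where $n$ will be large but independent of $\mathsf K$. It carries a list $w$ of messages, of which $k_j=\lceil(1+\varepsilon)\lambda_jn\rceil$ belong to receiver $j$. It also carries check symbols $\kappa_j\in\mathbb Z_{M_j}$, one for each receiver.

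*Lemma 5.1:* For all large $n$ there is a code $x(w,\kappa)\in\mathbb R^n$ with the following properties. Here $v_j$ is a fixed sublist of $w$ that contains all messages of receiver $j$.

(a) $|x|^2\le nP$, and each coordinate depends on at most one check symbol.

(b) On a fixed set $\mathcal I_j$ of coordinates, $x=a_j(v_j,\kappa_j)+z_j(w,\kappa_j)$, with $|z_j|^2\le nP$. For every $w$ and every $\kappa'\ne\kappa_j$, the vector $g=a_j(v_j,\kappa_j)-a_j(v_j,\kappa')$ satisfies

$$|g|^2+4\langle g,z_j(w,\kappa_j)\rangle\ge8N_jF_jn.\tag{12}$$

(c) Suppose several cells are sent with independent uniform lists, and the check symbols are arbitrary functions of all these lists. Receiver $j$ can estimate $v_j$ in each cell so that the cell errors are contained in independent events, each of probability at most $n^{-2}$.

*Proof:* Reserve a header of $\lceil\sqrt n\,\rceil$ slots for each $\kappa_j$, and repeat its integer value there. Give each value of the design, of probability $\pi$, a segment of length $n'=\pi n-O(\sqrt n)$, divisible by $M_\iota-1$. Unused slots carry zero.

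Let $\eta_0>0$ be small. Give layer $k$ of each segment room for $(1-\eta_0)n'r_k$ nats. Place the messages of receivers $J,J-1,\dots,1$ in that order, putting a message of receiver $j$ in any layer $k\ge j$ that has room. If this failed for receiver $j$, all layers $k\ge j$ would be full, up to $O(1)$ nats, with messages of receivers $k\ge j$. For small $\eta_0$ and large $n$, this contradicts the strict form of (2). Let $v_j$ consist of all messages placed in layers $k\ge j$.

Consider one segment, and write $M=M_\iota$. Let $O$ be a direct sum of copies of the cyclic shift on the zero-sum subspace of $\mathbb R^M$. Then $O$ is orthogonal, $O^M=I$, and

$$\operatorname{tr}O^s=-\frac{n'}{M-1}\qquad\text{for }s\not\equiv0\pmod M.$$

For each layer $k$, draw an independent codebook with i.i.d. $\mathcal N(0,P_k)$ entries. Choose the layer vectors in the order $x_J,\dots,x_1$. For a small $\eta>0$, call $x_k$ *acceptable* if

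$$\big|\langle x_k,O^sx_l\rangle-\mathbf 1\{k=l\}P_k\operatorname{tr}O^s\big|\le\eta n\qquad\text{for all }l\ge k\text{ and all }s.\tag{13}$$

Given acceptable earlier vectors, a fresh Gaussian vector is acceptable except with probability exponentially small in $n$. Use the codeword selected by the layer's messages if it is acceptable. Otherwise use an acceptable vector determined by the earlier ones. Thus (13) holds for every $w$, and $x_k$ depends only on $v_k$. In this segment, transmit

$$O^{\kappa_\iota}(x_1+\dots+x_J).$$

Let $\mathcal I_j$ be the union of the segments with $\iota=j$. On each of them put $a_j=O^{\kappa_j}\sum_{k\ge j}x_k$ and $z_j=O^{\kappa_j}\sum_{k<j}x_k$. By (13), the following hold up to errors bounded by a constant times $\eta n+\sqrt n$:

$$|x|^2=n\,\mathbb EQ_1,\qquad |z_j|^2\le n\,\mathbb EQ_1,\qquad |g|^2=8\beta_jq_jn,\qquad\langle g,z_j\rangle=0.$$

For small $\eta$ and large $n$, this gives (a) and (b).

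Receiver $j$ averages and rounds each header, undoes the rotations, and decodes layers $J,\dots,j$ successively. A header can fail only if its mean noise has modulus at least $1/2$. This has probability exponentially small in $\sqrt n$.

In the ensemble without replacements, layer $k\ge j$ sees a Gaussian channel of capacity at least $r_k$. By the random coding bound [18], its error probability is exponentially small in $n$. So is the probability of a replacement. Fix codebooks for which the sum of all these probabilities is exponentially small.

Finally, rotate the noise in each segment by the true $O^{-\kappa_\iota}$. The result is white Gaussian and independent of all messages. The failure events just described depend only on a cell's own list, its header noise and its rotated noise. They are therefore independent across cells, which proves (c). ∎

A *frame* consists of $L=\mathsf K^2$ cells. We now define its check symbols, separately for each $j$.

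Represent $v_j$ by $\ell_j$ digits in $\mathbb Z_{M_j}$, where $\ell_j$ is at most a constant times $n$. Each message of receiver $j$ is one *own digit*. Every other message in $v_j$ is represented injectively by a bounded number of digits.

Let $H_j$ be a zero-one matrix with one row for each cell and one column for each digit in the frame. The vector of check symbols $\kappa_j$ is $H_j$ times the digit vector, modulo $M_j$. Draw the entries of $H_j$ independently. An entry equals one with probability

$$\frac{(1-2\varepsilon)\mathsf K}{k_jL}\ \text{ for an own digit},\qquad\frac{\varepsilon\mathsf K}{\ell_jL}\ \text{ for any other digit}.$$

Put

$$D=\frac{(1-2\varepsilon)\mathsf K}{k_j},\qquad \omega_b=\frac18\min\Big(\frac{\varepsilon\mathsf Kb}{\ell_j},\,L\Big),\qquad\alpha=n^{-3/2}.$$

Choose $C$, independent of $n$, such that $M_j^{\ell_j}\exp(F_jn+nP/(2N_j))\le e^{Cn}$ for all $j$.

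*Lemma 5.2:* For every sufficiently large fixed $n$,

$$\sum_{1\le b\le2\alpha L}\Big(\frac{3Le^{Cn}}b\Big)^be^{-\varepsilon^2\omega_b/2}\longrightarrow0\qquad\text{as }\mathsf K\to\infty.\tag{14}$$

Moreover, for large $\mathsf K$ there is a matrix $H_j$ with two properties.

(a) Every row has at most $\mathsf K-\sum_ik_i$ ones.

(b) Let $\zeta$ be a digit vector that is nonzero in exactly $b\le2\alpha L$ cells and has a nonzero own digit. Then $H_j\zeta$ has at least $(1-2\varepsilon)D+\varepsilon\omega_b$ nonzero entries.

*Proof:* Let $A_b=b[\ln(3L/b)+Cn]$, which increases with $b$ in the range considered. Since $\alpha=n^{-3/2}$, for large $n$ we have

$$A_b\le2\alpha L\,[\ln(3/(2\alpha))+Cn]\le\varepsilon^2L/32.$$

Since $\ln L=2\ln\mathsf K$, we also have $A_b\le\varepsilon^3\mathsf Kb/(32\ell_j)$ for large $\mathsf K$. Thus $A_b\le\varepsilon^2\omega_b/4$. The sum in (14) is therefore at most $Le^{-\varepsilon^2\omega_1/4}$, which tends to zero.

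A row has mean weight at most $(1-\varepsilon)\mathsf K$. By Chernoff's bound and a union bound over the rows, (a) holds with probability tending to one.

Fix $\zeta$ as in (b), and let $p$ be the probability that a given entry of $H_j\zeta$ is nonzero. For large $\mathsf K$, all entry probabilities of $H_j$ are at most $1/4$. Condition on the whole row except the entry at one nonzero own digit. At most one value of that entry makes the sum zero, so $Lp\ge D$.

Next let $\rho\ge\varepsilon\mathsf Kb/(\ell_jL)$ be the sum of the entry probabilities over the support of $\zeta$. If $\rho\le1/2$, the row meets the support exactly once with probability at least $\rho/2$.

If $\rho>1/2$, take a part of the support whose probabilities sum to between $1/4$ and $1/2$, and condition on the other entries. The row misses this part with probability at least $1/2$, and meets it exactly once with probability at least $1/8$. One of these two events forces a nonzero sum. In both cases $Lp\ge\omega_b$.

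The weight of $H_j\zeta$ is binomial with mean $Lp$. Except with probability at most $e^{-\varepsilon^2\omega_b/2}$, it is at least

$$(1-\varepsilon)Lp\ge(1-2\varepsilon)D+\varepsilon\omega_b.$$

There are at most $(3LM_j^{\ell_j}/b)^b$ vectors $\zeta$ for a given $b$. By (14), property (b) also holds with probability tending to one. ∎

The policy sends frames periodically. At the start of each frame it takes up to $k_jL$ waiting messages of receiver $j$, and fills vacant positions with independent uniform dummies. All decisions are made at the end of the frame. The service offered does not depend on the state of the queues.

*Theorem 5.1:* For large fixed $n$ and all large $\mathsf K$, this policy is $\mathsf K$-limited and stable. With a suitable decoder, the probability that receiver $j$ gets any of its messages in a frame wrong is at most

$$\exp\Big(-\mathsf K\,\frac{(1-2\varepsilon)^2(1-\varepsilon)}{1+2\varepsilon}\,\frac{\beta_jq_j}{\lambda_jN_j}\Big).\tag{15}$$

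*Proof:* An input symbol depends only on the $\sum_ik_i$ messages of its cell and on one check symbol. Each digit is a function of one message. By Lemma 5.2(a), the input therefore depends on at most $\mathsf K$ messages. Every cell meets the power constraint.

At frame boundaries, queue $j$ obeys $\mathsf Q'=(\mathsf Q-k_jL)^+ +\mathsf A$. The arrivals $\mathsf A$ have finite variance and mean $\lambda_jnL<k_jL$. Hence the mean queue length is bounded [19].

Receiver $j$ decodes in two stages. It first estimates $v_j$ in every cell. By Lemma 5.1(c) and Hoeffding's inequality, more than $\alpha L$ estimates are wrong with probability at most

$$\exp\big(-2(\alpha-n^{-2})^2\mathsf K^2\big).\tag{16}$$

It then considers all candidates for the frame's lists $v_j$ that differ from these estimates in at most $\alpha L$ cells. Each candidate determines check symbols $\kappa_j$, and hence a vector $a_j$ in every cell. The receiver chooses the candidate whose vectors are closest, in total squared distance, to its outputs on the sets $\mathcal I_j$.

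Outside the event counted in (16), the truth is a candidate. An error then requires a competitor that is at least as close as the truth, differs from it in $b\le2\alpha L$ cells, and has a wrong own digit.

Fix all transmitted messages and one such competitor, with digit difference $\zeta$. Concatenate over cells. Let $g$ be the true $a_j$ minus the competitor's, let $z$ be the true $z_j$, and let $Z$ be the noise. The competitor is at least as close only if $|g|^2+2\langle g,z+Z\rangle\le0$. Chernoff's bound with parameter $1/(4N_j)$ shows that this has probability at most

$$\exp\Big(-\frac{|g|^2+4\langle g,z\rangle}{8N_j}\Big).\tag{17}$$

The cells contribute to the numerator as follows.

- Each of the $b$ cells with a wrong list contributes at least $-4|z_j|^2\ge-4nP$.
- A cell with the right list and a wrong check contributes at least $8N_jF_jn$, by (12).
- Every other cell contributes zero.

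By Lemma 5.2(b), there are at least $(1-2\varepsilon)D+\varepsilon\omega_b-b$ cells of the second kind. Summing (17) over all competitors gives at most

$$e^{-(1-2\varepsilon)DF_jn}\sum_{1\le b\le2\alpha L}\Big(\frac{3Le^{Cn}}b\Big)^be^{-\varepsilon F_jn\omega_b}.$$

Take $n$ so large that $F_jn\ge1$ and $k_j\le(1+2\varepsilon)\lambda_jn$. Then the sum tends to zero by (14), and the prefactor is at most (15). The term (16) is negligible in comparison. ∎

*Proof of Theorem 3.1:* Corollary 4.1 gives one inclusion. For the policy above, $p_{ej}$ is at most $k_j/(\lambda_jn)$ times (15). Let $\varepsilon\to0$ and use Lemma 2.1(b). The attainable set is closed by a diagonal argument, so it contains $\mathcal E(\lambda)$. ∎

## VI. INTERPRETATION NEAR THE BOUNDARY OF THE CAPACITY REGION

For one receiver we have $q_1=\mathbb EQ_1\le P$, and the constant design attains equality.

*Corollary 6.1:* For $J=1$ and every positive rate below capacity, the largest attainable exponent is $\beta_1P/(\lambda_1N_1)$. ∎

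For binary messages the optimal error probability is thus $\exp(-\mathsf K\,E_b/N_0+o(\mathsf K))$, where $E_b/N_0=P/(2\lambda_1N_1)$. With several receivers the region takes an explicit form near full load.

*Theorem 6.1:* Let $P_1^*,\dots,P_J^*>0$ sum to $P$. Define $Q_j^*$ and $r_j^*$ by (1), and put $\lambda_j^*=r_j^*/\ln M_j$. As $\lambda\to\lambda^*$ through interior vectors, $\mathcal E(\lambda)$ converges in the Hausdorff metric to

$$\Big\{E\in\mathbb R_+^J:\ \sum_{j=1}^J\frac{\lambda_j^*N_j}{\beta_jQ_j^*}\,E_j\le1\Big\}.\tag{18}$$

*Proof:* Put $\tau_j=\sum_{k\ge j}r_k$. Let $d_1=N_1$ and $d_j=N_j-N_{j-1}>0$ for $j\ge2$. Iterating $N_j+S_j+P_j=e^{2r_j}(N_j+S_j)$ gives

$$Q_1=\sum_jd_j\,(e^{2\tau_j}-1).\tag{19}$$

Take any sequence $\lambda\to\lambda^*$ and any feasible designs for it. By (2), $\liminf\mathbb E\tau_j\ge\tau_j^*$ and $\mathbb EQ_1\le Q_1^*$. Hence (19) gives

$$\limsup\ \sum_jd_j\,\mathbb E\big[e^{2\tau_j}-e^{2\tau_j^*}-2e^{2\tau_j^*}(\tau_j-\tau_j^*)\big]\le0.$$

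Each bracket is nonnegative, vanishes only at $\tau_j=\tau_j^*$, and grows like $e^{2\tau_j}$. So $\tau_j\to\tau_j^*$ in probability, and $Q_1\to P$ in $L^1$.

Each $Q_j$ is a continuous function of $(\tau_1,\dots,\tau_J)$ and is bounded by $Q_1$. Therefore $Q_j\to Q_j^*$ in $L^1$, and $\sum_jq_j/Q_j^*\to1$. The regions are uniformly bounded because $q_j\le P$, so their distance from inclusion in (18) tends to zero.

Conversely, take the deterministic powers with $r_j=R_j$. They are feasible by Theorem 2.1 and (19), and they converge to the $P_j^*$. Varying the law of $\iota$ gives a simplex inside $\mathcal E(\lambda)$ that converges to (18). ∎

*Corollary 6.2:* For interior $\lambda$, let $\mathsf K_{\min}(\lambda,p)$ be the least $\mathsf K$ for which some stable $\mathsf K$-limited policy has all $p_{ej}\le p$. With $\lambda^*$ as in Theorem 6.1,

$$\lim_{\lambda\to\lambda^*}\ \lim_{p\to0}\ \frac{\mathsf K_{\min}(\lambda,p)}{\ln(1/p)}=\sum_{j=1}^J4\Big(1-\frac1{M_j}\Big)\frac{\lambda_j^*N_j}{Q_j^*}.$$

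*Proof:* By Theorem 3.1 and Corollary 4.1, the inner limit is the reciprocal of the largest $E$ with $(E,\dots,E)\in\mathcal E(\lambda)$. The regions are closed under decreasing coordinates, so Theorem 6.1 gives the outer limit. ∎

For example, take binary messages, $(N_1,N_2)=(1,2)$ and $(P_1^*,P_2^*)=(3,15)$. The boundary point is one bit per slot for each receiver, and the limit equals $2/18+4/15=17/45$.

The order of the limits matters in these statements, since the cell length $n$ grows as the boundary is approached. The parameter $\mathsf K$ limits only the encoder: our frames have $n\mathsf K^2$ slots, and our decoder uses exhaustive search. We have not determined the reliability function of block codes, nor the analogue of (3) for discrete degraded broadcast channels.
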